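\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}
\usepackage{thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclarePairedDelimiter{\bra}{\langle}{\rvert}
\DeclarePairedDelimiter{\ket}{\lvert}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbbm{1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator*{\EE}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Inf}{Inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
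\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Shadow Tomography Is Hard Against Nearly Oblivious Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, O'Donnell, Pelecanos, and Wright showed that $m$ adaptively chosen observables of a $d$-dimensional state can be estimated to constant accuracy from $\cO(\min\{\sqrt m,\ \log(m)\sqrt{\log d}\})$ copies. For classical data, any cost beyond $\cO(\log m)$ disappears once the adaptivity is mild. We prove that for quantum data the full cost remains.

Call an adversary \emph{$\gamma$-oblivious} if it secretly fixes all observables in advance and may later move each one by at most $\gamma\le 1/2$ in operator norm, without changing any correct answer. At small constant accuracy and for large $m$ and $d$, every protocol that succeeds against such adversaries needs
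\[
\Omega\Bigl(\sqrt{\frac{m}{\log(1/\gamma)}}\Bigr)\qquad\text{and}\qquad \Omega\Bigl(\frac{\log(m)\sqrt{\log d}}{\sqrt{\log(1/\gamma)}}\Bigr)
\]
copies, when $d\ge 2^m$ and when $\log^2 d\le m\le 2^{d^{1/5}}$ respectively. So in these ranges both known rates are optimal for every constant $\gamma>0$, whereas $\cO(\log m)$ samples suffice classically once $\gamma$ is small. The separation remains exponential for $\gamma=2^{-m^{0.99}}$. In sufficiently high dimension, the first bound holds even if all observables come from a public class whose Rademacher complexity on $N$ states is at most $\sqrt{\log(2m)/N}+2\gamma$.

The bounds are unconditional. They rest on a state whose measurement damage can be made permanent by a very small change to the later observables.
\end{abstract}

\tableofcontents

\section{Introduction}

We ask how much adaptivity it takes to make the online version of \emph{Shadow Tomography}~\cite{Aar20,AR19} expensive.

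\begin{definition}[Online Shadow Tomography]
A protocol holds $n$ copies of an unknown $d$-dimensional state $\rho$. In each of $m$ rounds an adversary, who knows $\rho$ and the earlier replies, names an observable $0\preceq A^{(t)}\preceq\Id$, and the protocol replies with a number. The protocol sees the exact matrix $A^{(t)}$ and has unlimited computation and quantum memory. A run is \emph{$\eps$-accurate} if, for every $t$, the $t$-th reply is within $\eps$ of $\Tr(A^{(t)}\rho)$.

The adversary is \emph{$\gamma$-oblivious} if it fixes a secret \emph{script} of observables $A_0^{(1)},\dots,A_0^{(m)}$ before the interaction, and its queries always satisfy
\[
\norm{A^{(t)}-A_0^{(t)}}\le\gamma\qquad\text{and}\qquad \Tr(A^{(t)}\rho)=\Tr(A_0^{(t)}\rho)\,.
\]
\end{definition}

\noindent Against arbitrary adversaries, Chen, O'Donnell, Pelecanos, and Wright~\cite{COPW26} achieve success probability $9/10$ with
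\begin{equation}\label{eq:upper}
n=\cO\Bigl(\min\Bigl\{\frac{\sqrt m}{\eps^2},\ \frac{\log(m)\sqrt{\log d}}{\eps^3}\Bigr\}\Bigr)\,.
\end{equation}
These are the rates that Bassily et al.~\cite{BNS21} obtained for the classical problem of Adaptive Data Analysis, in which all matrices are diagonal. The evidence for their optimality is also classical: an adversary can learn the sample and then ask about it.

This evidence disappears when the adversary is even mildly restricted. In the classical problem with $\gamma\le\eps/4$, the empirical mean of $\cO(\log(m)/\eps^2)$ samples is $\eps/2$-accurate on the script, and hence $\eps$-accurate on the actual queries. In the quantum problem, $\cO(\log^2(m)/\eps^2)$ copies would suffice if the script were public~\cite{JHL26,GPSTW26}. One might therefore hope to improve Eq.~\eqref{eq:upper} exponentially for nearly oblivious adversaries. We show that its dependence on $m$ and $d$ cannot be improved at all.

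\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $0<\eps\le 1/384$, $0<\gamma\le1/2$, $m\ge 1/\eps^2$, and $d\ge(\log(m)/\eps^2)^4$. A protocol that is $\eps$-accurate with probability at least $0.89$, for every $d$-dimensional state and every $\gamma$-oblivious adversary, needs
\[
n=\Omega\Bigl(\frac{\sqrt{K_0}\,\log(2\eps^2m/K_0)}{\eps^2\sqrt{\log(1/\gamma)}}\Bigr)\qquad\text{copies, where}\qquad K_0=\min\{\log d,\ \eps^2m\}\,.
\]
\end{restatable}

\noindent For constant $\gamma$, the bound is $\Omega(\sqrt m/\eps)$ when $\log d\ge\eps^2m$, and $\Omega(\log(m)\sqrt{\log d}/\eps^2)$ when $m\ge(\log(d)/\eps^2)^2$. At constant $\eps$, both match Eq.~\eqref{eq:upper}. Taking $\gamma=1/m^2$, so that all the perturbations together have size at most $1/m$, costs only a factor $\cO(\sqrt{\log m})$.

Classically, adaptivity is also free when the queries come from a class with uniform convergence. Define the \emph{Rademacher complexity} of a class $\mathcal A$ of observables by
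\[
\mathcal R_N(\mathcal A)\triangleq\sup_{\text{states }\rho_1,\dots,\rho_N}\ \EE_{\sigma\in\{\pm1\}^N}\ \sup_{A\in\mathcal A}\ \frac1N\sum_{j=1}^N\sigma_j\Tr(A\rho_j)\,.
\]
If $\mathcal A$ is diagonal, then with probability $9/10$, $N$ samples estimate all of $\mathcal A$ to error $2\mathcal R_N(\mathcal A)+\cO(N^{-1/2})$. They then answer any number of adaptive queries. This principle fails for quantum data too.

\begin{restatable}{theorem}{classthm}\label{thm:class}
For every $m\ge1$ and $0<\gamma\le1/2$ there is a class $\mathcal A$ of observables, in some finite dimension, with
\[
\mathcal R_N(\mathcal A)\le\sqrt{\log(2m)/N}+2\gamma\qquad\text{for all }N\,,
\]
for which the following holds. A protocol that knows $\mathcal A$, and is $(1/384)$-accurate with probability at least $0.89$ for every state and every $\gamma$-oblivious adversary asking $m$ queries from $\mathcal A$, needs $\Omega(\sqrt{m/\log(1/\gamma)})$ copies.
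\end{restatable}

\noindent For a small constant $\gamma$, this class needs $\Theta(\sqrt m)$ copies, while every diagonal class obeying the same bound needs $\cO(\log m)$ samples.

We leave three gaps. In the two regimes above, Theorem~\ref{thm:main} is a factor $1/\eps$ below Eq.~\eqref{eq:upper}. We do not prove that its dependence on $\gamma$ is optimal. And it says nothing about unrestricted protocols when $\gamma=0$, although Appendix~\ref{app:blackbox} deduces a bound at $\gamma=0$ for protocols that use the observables as black boxes.

\subsection{Related work}

\paragraph{Adaptive Data Analysis.}
The closest earlier arguments are those of Hardt--Ullman~\cite{HU14} and Steinke--Ullman~\cite{SU15}; the latter gives a lower bound of $\Omega(\sqrt m)$. They trace the sample with a fingerprinting code~\cite{Tar08}, use encryption to limit what the protocol learns from a query, and disable the traced points. We follow this plan. However, disabling a classical point changes a query by a constant in operator norm, and the empirical mean shows that no classical attack can be nearly oblivious. For many queries, Lyu--Talwar~\cite{LT25} prove $\Omega(\log(m)\sqrt{\log d}/(\eps^2\log(1/\eps)))$, again with a fully adaptive adversary. Gribelyuk et al.~\cite{GLL26} recently improved both classical upper bounds by a factor $1/\eps$, up to factors polylogarithmic in $m/\eps$. The powers of $\eps$ in Theorem~\ref{thm:main} are thus the optimal ones for \emph{fully adaptive} classical queries.

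\paragraph{Shadow Tomography.}
Aaronson--Rothblum~\cite{AR19} connected the online problem to Differential Privacy and imported the classical lower bounds. Wang et al.~\cite{WLWY26} give lower bounds for adaptively chosen Pauli observables. Offline, Jeronimo--Huang--Liu~\cite{JHL26} and Grewal et al.~\cite{GPSTW26} obtain $\cO(\log^2(m)/\eps^2)$ copies in every dimension, and Li~\cite{Li26} obtains $\cO(\log^5(m)/\eps^2)$ in polynomial time. For $\gamma\le\eps/4$, the only lower bound in the literature that we know to apply to $\gamma$-oblivious adversaries is the offline bound $\Omega(\log(m)/\eps^2)$~\cite{Aar20}.

\paragraph{Sources of the techniques.}
Lemma~\ref{lem:fingerprint} is the standard fingerprinting identity, as in~\cite{BSU17}. Combining fingerprinting with a reconstruction attack~\cite{DN03} follows~\cite{BUV14,LT25}. We encrypt with the quantum one-time pad~\cite{AMTW00}, and we postpone the choice of a key by purification, as in the attacks on quantum bit commitment~\cite{May97,LC97}. The tags in Section~\ref{sec:class} are quantum fingerprints in the sense of~\cite{BCWW01}. The new ingredients are key revocation inside a superposition, and the game of Section~\ref{sec:escrow}, which makes revocation on a fixed schedule as effective as adaptive revocation.

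\section{Technical overview}

\subsection{Basic terminology}

We write $\log$ for the base-$2$ logarithm. Unsubscripted norms are operator norms for matrices and Euclidean norms for vectors. Implied constants are absolute. The standard basis of a qubit is indexed by $z\in\{\pm1\}$, with $Z\ket z=z\ket z$. A \emph{random Pauli} $P$ on $r\ge0$ qubits is a uniformly random Pauli string times a uniformly random sign. It satisfies
\begin{equation}\label{eq:pauli}
\EE P=0\qquad\text{and}\qquad \EE P\xi P^\dagger=\Tr(\xi)\,\Id/2^r\,.
\end{equation}
We also use the standard inequality $\norm{\sqrt A-\sqrt B}\le\norm{A-B}^{1/2}$ for $A,B\succeq0$.

\subsection{Revoking a key inside a superposition}

Consider a copy of the form
\[
\sum_z c_z\ket z\otimes P_z\ket{\psi}\,,
\]
where the $P_z$ are independent random Paulis. Early queries ask for the biases of the bits of $z$. Later queries ask about $\ket\psi$. They undo the pads $P_z$, project the first register onto $\ket\chi=\sum_z c_z\ket z$, and measure the second.

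If the protocol relies heavily on this copy for its early replies, then $z$ becomes correlated with those replies. Given the replies, $z$ then lies in a set of strings that has tiny weight under $\ket\chi$. The adversary deletes these strings from $\ket\chi$. The later observables barely move, but they no longer depend on the pads of the deleted strings, so the copy can never be decrypted. Coherence is what makes the change small. A diagonal observable would have to change by a constant on every deleted string.

\subsection{Checking at every time scale}

The times at which registers are projected belong to the script, so the adversary cannot choose them adaptively. Frequent checks miss a protocol that uses each copy lightly for a long time. Rare checks let a protocol exploit a few copies freely in between.

We therefore check at all dyadic time scales, and assign each data bit to a random scale that is disclosed only after the bit has been queried. Not knowing the scale, the protocol must use a copy equally at all of them. A copy survives the check on an interval $I$ only if its influence on the replies during $I$ is small. Summing over scales bounds its lifetime influence on $K$ bias estimates by $\cO(\sqrt{K\log(1/\gamma)})$. Accuracy requires total influence $\Omega(K)$, which gives the lower bound.

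\section{The escrow game}\label{sec:escrow}

We first analyze a game in which a referee holds the copies and destroys those that fail a check. Section~\ref{sec:main} replaces the referee by encryption.

\subsection{Description of game}

Fix a number of \emph{epochs} $K=2^L$, a number of \emph{types} $D$, and $0<\beta\le1/4$. For $0\le k\le L$, partition $[K]$ into $2^k$ intervals of equal length, called the \emph{blocks of depth $k$}. Set
\[
w_k\triangleq\frac{2^{-k/4}}{\sum_{l=0}^L2^{-l/4}}\ge\frac{2^{-k/4}}7\,,\qquad \theta_k\triangleq\sqrt{2K2^{-k}\ln(4^k/\beta)}\,.
\]
Each epoch $t$ has a uniformly random \emph{bias} $p_t\in[-1,1]^D$ and a \emph{depth} $k_t$ with $\Pr[k_t=k]=w_k$, all independent. Epoch $s$ is \emph{due} at the last epoch of the depth-$k_s$ block containing $s$. Let $\Delta_t\subseteq[t]$ be the set of epochs due at $t$. It is determined by $k_1,\dots,k_t$.

A copy of type $i$ consists of $K$ pairs of qubits in the state
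\[
\ket{\Phi_i}\triangleq\bigotimes_{t=1}^K\ket{\phi(p_{t,i})}_{\sX_t\sY_t}\,,\qquad \ket{\phi(p)}\triangleq\sum_{z=\pm1}\sqrt{\frac{1+pz}2}\,\ket{z,z}\,.
\]
We call $\sY_t$ a \emph{deposit}, and write $\sG_t=(\sY_s)_{s\in\Delta_t}$ for the deposits due at $t$.

\begin{definition}[Passing strings]
Given answers $\hp_1,\dots,\hp_t\in[-1,1]^D$, a string $z\in\{\pm1\}^{\Delta_t}$ \emph{passes} for type $i$ if, for every $k\ge1$ and every depth-$k$ block $I$ ending at $t$,
\begin{equation}\label{eq:pass}
\sum_{s\in I:\ k_s=k}\hp_{s,i}\,(z_s-p_{s,i})\le\theta_k\,.
\end{equation}
Let $\Pi_{t,i}$ be the projector on $\sG_t$ onto the span of the passing strings.
\end{definition}

\begin{definition}[Escrow game]
The referee draws the biases and depths and prepares $n$ copies, of known types $i_1,\dots,i_n$. Epoch $t=1,\dots,K$ proceeds as follows.
\begin{enumerate}
\item The referee sends the player the qubit $\sX_t$ of every copy.
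\item The player answers with $\hp_t\in[-1,1]^D$. The referee then announces $p_t$ and $k_t$.
\item The referee \emph{checks} each copy $j$ by measuring $(\Pi_{t,i_j},\Id-\Pi_{t,i_j})$. On the second outcome the copy \emph{fails}, and all its qubits still held by the referee, except $\sG_t$, are replaced by maximally mixed ones.
\item The referee sends the register $\sG_t$ of every copy.
\end{enumerate}
\end{definition}

\subsection{Accurate answers require influence}

Let $\ell_{t,j}\in\{0,1\}$ indicate that copy $j$ has not failed before epoch $t$. Suppose we stop the game just after the answer $\hp_t$ and measure the deposit $\sY_t$ of copy $j$ in the standard basis, with outcome $z_{t,j}$. The \emph{influence} of copy $j$ in epoch $t$ is
\[
\Inf_{t,j}\triangleq\EE\bigl[\ell_{t,j}\,\hp_{t,i_j}\,(z_{t,j}-p_{t,i_j})\bigr]\,.
\]

\begin{lemma}\label{lem:fingerprint}
For every player and every $t$, $\ \sum_j\Inf_{t,j}=2\EE\ip{p_t}{\hp_t}$.
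\end{lemma}

\begin{proof}
Measuring the deposits $\sY_t$ commutes with the player's actions in epoch $t$, so we may do it at the start of that epoch. Each surviving copy $j$ then gives the player an independent classical sign $z_{t,j}$ of mean $p_{t,i_j}$. Failed copies give independent maximally mixed qubits. Nothing before epoch $t$ depends on $p_t$.

Fix a type $i$. Condition on all classical outcomes before epoch $t$, including the checks, and on the coordinates of $p_t$ other than $p=p_{t,i}$. Then $p$ is uniform on $[-1,1]$. Given $p$ and the signs $z$ of the surviving type-$i$ copies, the mean of $\hp_{t,i}$ is a function $f(z)$ of those signs alone. Let $g(p)=\EE[f(z)\mid p]$. Since $\frac{\mathrm d}{\mathrm dp}\ln(1+pz_j)=\frac{z_j-p}{1-p^2}$,
\[
\EE\Bigl[f(z)\sum_j(z_j-p)\Bigr]=\frac12\int_{-1}^1(1-p^2)g'(p)\,\mathrm dp=\int_{-1}^1p\,g(p)\,\mathrm dp=2\EE[p\,\hp_{t,i}]\,.
\]
Average over the conditioning and sum over $i$.
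\end{proof}

\noindent The main estimate limits what a single copy can contribute.

\begin{lemma}\label{lem:influence}
For every player and every $j$, $\ \sum_t\Inf_{t,j}\le\cO(\sqrt{K\log(1/\beta)})$.
\end{lemma}

\noindent Together, the two lemmas show that every player satisfies
\begin{equation}\label{eq:escrow}
\sum_{t=1}^K\EE\ip{p_t}{\hp_t}\le\cO\bigl(n\sqrt{K\log(1/\beta)}\bigr)\,.
\end{equation}

\subsection{Per-copy influence control: Proof of Lemma~\ref{lem:influence}}

The player eventually receives the deposits, so we cannot treat them all as classical. We use the following weaker fact.

\begin{claim}\label{cl:early}
Suppose a deposit $\sY_s$ is measured in the standard basis just before the checks of epoch $s$. Up to and including the checks of the epoch at which $s$ is due, this does not change the joint distribution of the biases, depths, answers, check outcomes, and outcomes of other such measurements.
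\end{claim}

\begin{proof}
Before it is due, the deposit is either left alone or discarded. The check it then undergoes is diagonal in the standard basis. So the measurement can be postponed until the deposit is discarded or that check is complete.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:influence}]
Fix the copy and drop the indices $j$ and $i_j$. Let $T$ be the first epoch in which it fails, or $T=K$ if it never does. Whenever $\sY_t$ is measured, put $\zeta_t=\ell_t\hp_t(z_t-p_t)$, so that $|\zeta_t|\le2$. Write
\[
S_k(I)\triangleq\frac1{w_k}\sum_{t\in I:\ k_t=k}\zeta_t\,.
\]
Modify the game so that $\sY_t$ is measured just after the announcement of $k_t$ whenever $k_t=0$. These deposits are due at epoch $K$, and $k_t$ is independent of everything before its announcement. By Claim~\ref{cl:early}, $\EE[\mathbf 1_{k_t=0}\,\zeta_t]=w_0\Inf_t$, and so $\sum_t\Inf_t=\EE S_0([K])$.

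For a block $I$, let $V_I\triangleq\max\{S_0(I),0\}\cdot\mathbf 1_{T>\max I}$. The interval $[1,T-1]$ is a disjoint union of blocks of distinct positive depths, each ending before $T$. Also $\zeta_t=0$ for $t>T$. Hence
\begin{equation}\label{eq:dyadic}
S_0([K])\le\frac2{w_0}+\sum_{k=1}^L\ \max_{I\text{ of depth }k}V_I\,.
\end{equation}

Fix a block $I$ of depth $k\ge1$. Consider a further modification in which $\sY_t$ is also measured whenever $t\in I$ and $k_t=k$. These deposits are due at $\max I$, so by Claim~\ref{cl:early} the distribution of $V_I$ is unchanged. In this experiment, define
\[
M_I\triangleq S_0(I)-S_k(I)=\sum_{t\in I}\zeta_t\Bigl(\frac{\mathbf 1_{k_t=0}}{w_0}-\frac{\mathbf 1_{k_t=k}}{w_k}\Bigr)\,,
\]
where a term is zero if $\sY_t$ is not measured. Condition on all classical outcomes through $\hp_t$ and $p_t$. The conditional state of $\sY_t$ does not depend on $k_t$, and the factor in parentheses has mean zero. So the terms are martingale differences, bounded by $2/w_k$. The Azuma--Hoeffding bound gives $\EE e^{\lambda M_I}\le\exp(2\lambda^2|I|/w_k^2)$ for all $\lambda>0$.

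If $T>\max I$, then Eq.~\eqref{eq:pass} holds for $I$, so $S_0(I)\le M_I+\theta_k/w_k$. Therefore
\[
\EE e^{\lambda(V_I-\theta_k/w_k)}\le1+\EE e^{\lambda M_I}\le2\exp(2\lambda^2|I|/w_k^2)\,.
\]
The resulting inequality concerns only the distribution of $V_I$. It thus holds for every $I$ in the game where only depth-$0$ deposits are measured. Summing over the $2^k$ blocks of depth $k$ and using Jensen's inequality,
\[
\EE\max_{I\text{ of depth }k}V_I\le\frac{\theta_k}{w_k}+\inf_{\lambda>0}\Bigl(\frac{\ln2^{k+1}}\lambda+\frac{2\lambda K2^{-k}}{w_k^2}\Bigr)\le\frac{3\theta_k}{w_k}\,.
\]
Substituting into Eq.~\eqref{eq:dyadic} and using $\beta\le1/4$, we obtain
\[
\sum_t\Inf_t\le14+21\sqrt{2K\ln(1/\beta)}\sum_{k\ge1}2^{-k/4}\sqrt{k+1}\,.
\]
The series converges, which proves the lemma.
\end{proof}

\section{Nearly oblivious adversaries}\label{sec:main}

This section proves the first of our two theorems.

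\mainthm*

\noindent Throughout, $\beta=\gamma^2$. The values of $K$ and $D$ are chosen at the end of Section~\ref{sec:many}.

\subsection{Description of locks}

Arrange the qubits of a copy on a \emph{tape} in the order in which the referee would send them:
\[
\sX_1,\ \sG_1,\ \sX_2,\ \sG_2,\ \dots,\ \sX_K,\ \sG_K\,.
\]
The position of $\sX_t$ depends only on $k_1,\dots,k_{t-1}$. Take $U=50(DK)^2$ \emph{labels}, and give each label $u$ a type $i(u)$, using all types equally often. The \emph{Pauli lock} for epoch $t$ consists of the unitaries
\begin{equation}\label{eq:lock}
W_{u,t}\triangleq P_{u,t}\sum_{z\in\{\pm1\}^{\Delta_t}}\proj z_{\sG_t}\otimes P_{u,t,z}\,,\qquad u\in[U]\,.
\end{equation}
Here $P_{u,t}$ is a random Pauli on all qubits after $\sX_t$, and $P_{u,t,z}$ is a random Pauli on all qubits after $\sG_t$, all independent. The \emph{master key} is $(P_{u,t})_u$, and the \emph{subkey} for $(i,z)$ is $(P_{u,t,z})_{u:\,i(u)=i}$.

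Section~\ref{sec:class} needs a variant of this lock, so we isolate the properties that we use.

\begin{definition}[Secure locks]\label{def:lock}
A \emph{lock} for epoch $t$ consists of a random key and isometries $(W_{u,t})_u$, which act on the qubits after $\sX_t$ and may append a fixed number of qubits to the tape. The key comprises a master key and a subkey for each $(i,z)$. It takes finitely many values, and its distribution depends only on $k_1,\dots,k_t$. Given these depths, $W_{u,t}\proj z_{\sG_t}$ is determined by the master key and the subkey for $(i(u),z)$.

Given the sets of passing strings, the \emph{released key} is the master key together with the subkeys for those $(i,z)$ such that $z$ passes for type $i$. For labels $u_1,\dots,u_n$ and $W=\bigotimes_jW_{u_j,t}$, define
\[
\Lambda_a(\xi)\triangleq\EE_{\mathrm{key}}\bigl[\mathbf 1_{\mathrm{released\ key}=a}\ W\xi W^\dagger\bigr]\,.
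\]
The lock is \emph{secure} if the following hold for any $n\le DK$ distinct labels, any depths, and any passing sets.
\begin{enumerate}
\item[(i)] $\sum_a\Lambda_a(\xi)=\Tr(\xi)\,\tau$, for a state $\tau$ depending only on the labels and $k_1,\dots,k_{t-1}$.
\item[(ii)] $\Lambda_a\circ\mathcal C=\Lambda_a$ for every $a$, whenever $\mathcal C$ measures $(\Pi_{t,i(u_j)},\Id-\Pi_{t,i(u_j)})$ on each copy $j$ and, on failure, resets that copy's qubits after $\sG_t$ to some fixed state.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:paulilock}
The Pauli lock is secure.
\end{lemma}

\begin{proof}
Distinct labels have independent Paulis. Averaging over the master key gives (i), with $\tau$ maximally mixed. For (ii), fix the released key and average over the remaining Paulis. By Eq.~\eqref{eq:pauli}, the result is a tensor product over the copies of maps
\begin{equation}\label{eq:averaged}
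\xi\ \longmapsto\ W_{u,t}\Pi\,\xi\,\Pi W_{u,t}^\dagger+\sum_{z\text{ not passing}}\Tr\bigl(\proj z_{\sG_t}\,\xi\bigr)\,\omega_z\,,
\end{equation}
where $\Pi=\Pi_{t,i(u)}$ and the states $\omega_z$ do not depend on $\xi$. Measuring and resetting changes neither $\Pi\xi\Pi$ nor any of these traces.
\end{proof}

\subsection{Description of adversary}\label{sec:adversary}

Call a set $\mathcal S\subseteq\{\pm1\}^D$ \emph{resolving} if, for all $v\in\mathbb R^D$,
\[
\max_{h\in\mathcal S}|\ip hv|\le8\eps D\qquad\Longrightarrow\qquad\norm v_1\le D/24\,.
\]
Fix a resolving set and a secure lock for each epoch. Draw the biases and depths, and then draw the keys independently across epochs.

\paragraph{The state.} The locks are applied from last to first:
\[
\rho\triangleq\frac1U\sum_u\proj u\otimes\proj{\Psi_u}\,,\qquad\ket{\Psi_u}\triangleq W_{u,1}\cdots W_{u,K}\ket{\Phi_{i(u)}}\,.
\]

\paragraph{The script.} Let $\ket{\chi_{t,i}}$ be the tensor product of the pairs $\ket{\phi(p_{s,i})}_{\sX_s\sY_s}$ over all $s$ due before $t$. All these qubits precede $\sX_t$ on the tape. With $W_{u,<t}=W_{u,1}\cdots W_{u,t-1}$, define
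\begin{equation}\label{eq:script}
B_{u,t}\triangleq W_{u,<t}\bigl(\proj{\chi_{t,i(u)}}\otimes Z_{\sX_t}\bigr)W_{u,<t}^\dagger\,,\qquad
A_{t,h}\triangleq\frac12\Id+\frac14\sum_uh_{i(u)}\proj u\otimes B_{u,t}\,.
\end{equation}
Identities on the other qubits are implicit. For $t=1,\dots,K$ in turn, the script lists $A_{t,h}$ for all $h\in\mathcal S$.

\paragraph{The queries.} In epoch $t$, the adversary asks the observables $A'_{t,h}$ obtained from Eq.~\eqref{eq:script} by replacing $\ket{\chi_{t,i}}$ with
\[
\ket{\chi'_{t,i}}\triangleq\frac{\Pi_{<t,i}\ket{\chi_{t,i}}}{\norm{\Pi_{<t,i}\ket{\chi_{t,i}}}^2}\,,\qquad\Pi_{<t,i}\triangleq\Pi_{1,i}\cdots\Pi_{t-1,i}\,.
\]
It then lets $\hp_t$ be the shortest vector in $[-1,1]^D$ such that $\frac12+\frac1{4D}\ip h{\hp_t}$ is within $\eps$ of the reply to $A'_{t,h}$ for every $h$. If there is none, it sets $\hp_t=0$. The vectors $\hp_1,\dots,\hp_t$ define the projectors $\Pi_{t,i}$ used in later epochs.

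\begin{lemma}\label{lem:adversary}
Whatever the protocol replies, the queries are well defined and satisfy:
\begin{enumerate}
\item[(a)] $0\preceq A_{t,h},A'_{t,h}\preceq\Id$ and $\norm{A'_{t,h}-A_{t,h}}\le\gamma$.
\item[(b)] $\Tr(A'_{t,h}\rho)=\Tr(A_{t,h}\rho)=\frac12+\frac1{4D}\ip h{p_t}$.
\item[(c)] $A'_{t,h}$ is determined by $(p_s,k_s,\hp_s)_{s<t}$ and the released keys of the epochs before $t$.
\end{enumerate}
In particular, the adversary is $\gamma$-oblivious.
\end{lemma}

\begin{proof}
Drop the indices on $\chi$ and $\chi'$, and regard the vectors $\hp_s$ as fixed. Measuring the deposits in $\ket\chi$ gives independent signs with means $p_{s,i}$. By Hoeffding's inequality, Eq.~\eqref{eq:pass} fails for a given depth-$k$ block $I$ with probability at most $\exp(-\theta_k^2/(2|I|))=\beta4^{-k}$. There are $2^k$ such blocks, so $\alpha\triangleq\norm{\Pi_{<t,i}\ket\chi}^2\ge1-\beta\ge3/4$.

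We have $\langle\chi'|\chi\rangle=1$ and $\norm{\chi'}^2=1/\alpha\le4/3$. It follows that $\norm{\chi'-\chi}^2=1/\alpha-1\le4\gamma^2/3$, and
\[
\norm[\big]{\proj{\chi'}-\proj\chi}\le(\norm{\chi'}+\norm\chi)\,\norm{\chi'-\chi}\le4\gamma\,.
\]
These bounds give (a).

For (b), note that $W_{u,<t}^\dagger\ket{\Psi_u}=W_{u,t}\cdots W_{u,K}\ket{\Phi_{i(u)}}$, and that these remaining locks act only after $\sX_t$. So the expectation of $B_{u,t}$ in $\ket{\Psi_u}$ equals that of $\proj\chi\otimes Z_{\sX_t}$ in $\ket{\Phi_{i(u)}}$, which is $p_{t,i(u)}$. Replacing $\chi$ by $\chi'$ multiplies this by $|\langle\chi'|\chi\rangle|^2=1$.

For (c), the projector $\Pi_{s,i}$ acts on $\sG_s$ and so commutes with the locks of all later epochs. Hence, for $i=i(u)$,
\begin{equation}\label{eq:commute}
W_{u,<t}\,\Pi_{<t,i}=(W_{u,1}\Pi_{1,i})\cdots(W_{u,t-1}\Pi_{t-1,i})\,.
\end{equation}
Each factor on the right depends on its key only through the released part.
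\end{proof}

\subsection{Accurate protocols need many copies}\label{sec:many}

Preparing $\rho^{\otimes n}$ amounts to drawing $n$ independent uniform labels and preparing the corresponding states $\ket{\Psi_u}$. When the labels are distinct, the locks do the work of the referee.

\begin{lemma}\label{lem:simulation}
Fix $n\le DK$ distinct labels $u_1,\dots,u_n$. For every protocol, there is a player of the escrow game with types $i(u_1),\dots,i(u_n)$ that produces the same distribution of $(p_t,\hp_t)_{t\le K}$ as the protocol does on copies with these labels.
\end{lemma}

\noindent The proof is in Section~\ref{sec:simulation}. We first draw the consequences.

\begin{lemma}\label{lem:core}
Suppose a protocol using $n$ copies is $\eps$-accurate with probability at least $0.89$ against the random state and adversary of Section~\ref{sec:adversary}. Then $n=\Omega(D\sqrt{K/\log(1/\gamma)})$.
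\end{lemma}

\begin{proof}
We may assume $n\le DK$. Two labels then coincide with probability at most $n^2/(2U)\le0.01$. So there are distinct labels on which the protocol is accurate with probability at least $0.88$. Fix them.

On an accurate run, $p_t$ satisfies the constraints defining $\hp_t$. Hence $|\ip h{\hp_t-p_t}|\le8\eps D$ for all $h\in\mathcal S$, and so $\norm{\hp_t-p_t}_1\le D/24$. On any run, $\norm{\hp_t-p_t}_1\le2D$. Therefore
\[
\EE\ip{p_t}{\hp_t}\ge\EE\norm{p_t}^2-\EE\norm{\hp_t-p_t}_1\ge\frac D3-\frac D{24}-0.24D\ge\frac D{20}\,.
\]
By Lemma~\ref{lem:simulation} and Eq.~\eqref{eq:escrow}, $KD/20\le\cO(n\sqrt{K\log(1/\gamma)})$.
\end{proof}

\noindent It remains to find a small resolving set in large dimension $D$. This is a standard reconstruction argument.

\begin{lemma}\label{lem:resolving}
Let $\eps\le1/384$ and $D_1=\lfloor(384\eps)^{-2}\rfloor$, and let $D=bD_1$ for an integer $b\ge1$. There is a resolving set of size at most $100D_12^b$.
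\end{lemma}

\begin{proof}
Let $g_1,\dots,g_R\in\{\pm1\}^{D_1}$ be independent and uniform, with $R=100D_1$. Khintchine's inequality gives $\EE|\ip{g_1}v|\ge\norm v/\sqrt2$. Symmetrization and the contraction principle give
\[
\EE\sup_{\norm v=1}\Bigl(\EE|\ip{g_1}v|-\frac1R\sum_r|\ip{g_r}v|\Bigr)\le2\EE\norm[\Big]{\frac1R\sum_rg_r}\le2\sqrt{D_1/R}=\frac15\,.
\]
So we can fix the $g_r$ such that $\frac1R\sum_r|\ip{g_r}v|\ge\norm v/2$ for all $v$. Let $\mathcal S$ contain all concatenations $(\pm g_r,\dots,\pm g_r)$ of $b$ signed copies of a single $g_r$. For $v=(v_1,\dots,v_b)\in\mathbb R^D$,
\[
\max_{h\in\mathcal S}\ip hv=\max_r\sum_{l=1}^b|\ip{g_r}{v_l}|\ge\frac12\sum_l\norm{v_l}\ge\frac{\norm v_1}{2\sqrt{D_1}}\,.
\]
If the left side is at most $8\eps D$, then $\norm v_1\le16\eps\sqrt{D_1}\,D\le D/24$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K$ be the largest power of two not exceeding $\max\{1,K_0/8\}$, so that $K_0/16\le K\le K_0$. Let $b=\lfloor\log(2\eps^2m/K_0)\rfloor$, so that $1\le b\le\log m$. Use the Pauli locks and the resolving set of Lemma~\ref{lem:resolving}.

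The adversary asks at most $100KD_12^b\le m$ queries, and repeats the last one to reach $m$. The dimension is $U4^K=50D^2\cdot K^24^K$. This is at most $d$, because $50D^2\le\log^2(m)/\eps^4\le\sqrt d$ and $K^24^K\le16^K\le\sqrt d$. Pad all matrices with zeros to dimension $d$. By Lemma~\ref{lem:adversary} the adversary is $\gamma$-oblivious, so Lemma~\ref{lem:core} applies. Since $D=\Omega(b/\eps^2)$, the theorem follows.
\end{proof}

\subsection{Removing the locks: Proof of Lemma~\ref{lem:simulation}}\label{sec:simulation}

Property (i) lets one hand over a ciphertext before having the plaintext. For a plain one-time pad, the next claim is teleportation.

\begin{claim}\label{cl:steer}
Let $(\Lambda_a)$ be completely positive maps with $\sum_a\Lambda_a(\xi)=\Tr(\xi)\tau$, and let $\ket\tau_{\mathsf{CE}}$ purify $\tau$ on $\mathsf C$. There is a POVM $(F_a)$ on the input register and $\mathsf E$ such that
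\[
\Tr_{\mathrm{input},\mathsf E}\bigl[F_a(\xi\otimes\proj\tau)\bigr]=\Lambda_a(\xi)\qquad\text{for all $a$ and $\xi$.}
\]
\end{claim}

\begin{proof}
Let $(L_{a,l})_l$ be Kraus operators for $\Lambda_a$. The maps $\ket\psi\mapsto\ket\psi\ket\tau$ and $\ket\psi\mapsto\sum_{a,l}\ket{a,l}\otimes L_{a,l}\ket\psi$ are Stinespring dilations of the same channel into $\mathsf C$. After we pad with zero Kraus operators, uniqueness of the dilation~\cite[Section~2.2]{Wat18} says that an isometry on the environment takes the first to the second. Apply this isometry and measure $a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
For $0\le t\le K$, define a hybrid game $\mathsf H_t$. Its first $t$ epochs are those of the escrow game. The referee then applies $W_{u_j,t+1}\cdots W_{u_j,K}$ to what remains of each copy $j$, and sends all of it. In each later epoch $s$, the player answers $\hp_s$ and is then told $p_s$, $k_s$, and the released key of epoch $s$.

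The game $\mathsf H_K$ is the escrow game. By Lemma~\ref{lem:adversary}(c), a player of $\mathsf H_0$ can compute the adversary's queries, run the protocol on them, and derive each $\hp_t$ as the adversary would. So it suffices to turn any player of $\mathsf H_{t-1}$ into a player of $\mathsf H_t$ with the same distribution of biases and answers.

The new player imitates the old one for $t-1$ epochs. In epoch $t$, the old player expects the qubits $\sX_t$ and the output of lock $t$. The new player has the qubits $\sX_t$ and knows the state $\tau$ of property (i). It does the following.
\begin{enumerate}
\item It prepares $\ket\tau_{\mathsf{CE}}$, gives the old player the qubits $\sX_t$ and the register $\mathsf C$, and forwards the answer $\hp_t$.
\item It learns $p_t$ and $k_t$, and hence the passing sets and the maps $\Lambda_a$. It receives the registers $\sG_t$, followed by the locked remainders of the copies.
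\item It applies the POVM of Claim~\ref{cl:steer} to these registers and $\mathsf E$. It gives the old player $p_t$, $k_t$, and the outcome $a$ as the released key.
\end{enumerate}
From then on it only relays messages.

To verify the simulation, fix all biases and depths, the earlier answers, and the keys of the epochs after $t$. Let $\xi$ be the joint state in $\mathsf H_{t-1}$ after locks $K,\dots,t+1$ have been applied and before lock $t$ is. Let $\mathcal P_y$ be the old player's operation that yields the answer $y$, and write $\Lambda_a^y$ for the maps defined by the resulting passing sets. In $\mathsf H_{t-1}$, the old player's sub-normalized state for answer $y$ and released key $a$ is $\mathcal P_y(\Lambda^y_a(\xi))$.

In $\mathsf H_t$, the referee checks the copies and then applies the later locks. Those locks act after $\sG_t$, so this is the same as applying them first and then applying a channel $\mathcal C^y$ of the form in property (ii). The operation $\mathcal P_y$ acts on registers disjoint from those of $\mathcal C^y$ and the POVM. The simulated state is therefore
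\[
\mathcal P_y\bigl(\Lambda_a^y(\mathcal C^y(\xi))\bigr)=\mathcal P_y\bigl(\Lambda_a^y(\xi)\bigr)\,.
\]
The two games are identical from this point on.
\end{proof}

\section{Classes with small Rademacher complexity}\label{sec:class}

We now turn to the second theorem.

\classthm*

\noindent Take $D=1$ and $\mathcal S=\{+1\}$, which is resolving for $\eps=1/384$. Let $K$ be the largest power of two not exceeding $m$. We change the locks so that different keys encode into nearly orthogonal subspaces. The possible script observables of any one epoch then behave like rank-one projectors tensored with $Z$.

\subsection{Description of tagged locks}

For epoch $t$, take a finite field $\mathbb F_t$ of characteristic two, with disjoint subsets $E_1,\dots,E_U$ of a common size $r\ge2K2^K/\gamma^2$. For a function $Q:\mathbb F_t\to\mathbb F_t$, define the \emph{tag}
\[
\ket{f_u(Q)}\triangleq\frac1{\sqrt r}\sum_{x\in E_u}\ket{x,Q(x)}\,.
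\]
Distinct polynomials $Q,Q'$ of degree at most $2K$ agree on at most $2K$ points, so
\begin{equation}\label{eq:tags}
|\langle f_u(Q)|f_u(Q')\rangle|\le2^{-K}\gamma^2\,.
\]
Draw Paulis as in Eq.~\eqref{eq:lock}, now acting also on the tags appended by the locks of later epochs. For each $z$, let $Q_{t,z}$ be a polynomial of degree at most $2K$. Its $2K$ lower coefficients are fresh and uniform, and its coefficient of $x^{2K}$ is a fixed injective encoding of
\[
\bigl(k_t,\ z,\ (P_{u,t})_u,\ (P_{u,t,z})_u\bigr)\,.
\]
We choose $\mathbb F_K,\dots,\mathbb F_1$ in this order, each large enough for its encoding to exist. Add $Q_{t,z}$ to the subkey for $z$, and define the \emph{tagged lock} by the isometries
\[
W_{u,t}\triangleq\sum_zP_{u,t}\bigl(\proj z_{\sG_t}\otimes P_{u,t,z}\bigr)\otimes\ket{f_u(Q_{t,z})}\,.
\]

\begin{lemma}\label{lem:tagged}
The tagged lock is secure.
\end{lemma}

\begin{proof}
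Given the Paulis, the polynomials are independent, and any $2K$ values of each are independent and uniform. For $n\le K$ copies, every entry of $W\xi W^\dagger$ is a sum of terms that each involve at most $2n\le2K$ polynomial values. So whenever we average over a polynomial, we may replace it by a uniformly random function independent of everything else.

For (i), replace all the polynomials in this way. Averaging over the $P_{u,t,z}$ removes all terms that are off-diagonal in some $\sG_t$. Since the sets $E_{u_j}$ are disjoint, the tags then average to one product state, whatever the strings $z$ are. Averaging over the master key makes the other qubits maximally mixed.

For (ii), the released polynomials encode only released Paulis. So given the released key, the other Paulis are still independent and uniform. Replace the unreleased polynomials by random functions and fix those functions. Averaging over the unreleased Paulis gives maps of the form in Eq.~\eqref{eq:averaged}, with the tag included in $\omega_z$. Property (ii) follows as before.
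\end{proof}

\subsection{Bounding the Rademacher complexity}

Let $\mathcal B_t$ be the set of all operators $\sum_u\proj u\otimes B_{u,t}$ that arise from some choice of biases, depths, and tagged keys. This set is compact.

\begin{lemma}\label{lem:rademacher}
$\mathcal R_N(\mathcal B_t)\le N^{-1/2}+2\gamma$.
\end{lemma}

\begin{proof}
Each member of $\mathcal B_t$ equals $VZ_{\sX_t}V^\dagger$ for the isometry $V=\sum_u\proj u\otimes W_{u,<t}(\ket{\chi_{t,1}}\otimes\Id)$. The domain of $V$, and the position of $\sX_t$ in it, depend only on $k_1,\dots,k_{t-1}$.

Expand $\ket{\chi_{t,1}}=\sum_{\mathbf z}c_{\mathbf z}\ket{\mathbf z,\mathbf z}$, where $\mathbf z=(z^1,\dots,z^{t-1})$ lists the contents of $\sG_1,\dots,\sG_{t-1}$. There are at most $2^K$ terms, so $\sum_{\mathbf z}c_{\mathbf z}\le2^{K/2}$. Put $\mathbf Q(\mathbf z)=(Q_{1,z^1},\dots,Q_{t-1,z^{t-1}})$. Commuting projectors as in Eq.~\eqref{eq:commute}, we can write
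\[
V=\sum_{\mathbf z}c_{\mathbf z}\,J_{\mathbf Q(\mathbf z)}\,,\qquad
J_{\mathbf Q(\mathbf z)}\triangleq\sum_u\proj u\otimes\Bigl(\prod_{s=1}^{t-1}W_{u,s}\proj{z^s}_{\sG_s}\Bigr)(\ket{\mathbf z,\mathbf z}\otimes\Id)\,.
\]
The tuple $\mathbf Q$ encodes every depth, string, and Pauli in this product. So the isometry $J_{\mathbf Q}$ depends on $\mathbf Q$ alone, even across different members of $\mathcal B_t$. If $\mathbf Q\ne\mathbf Q'$, let $s$ be the first position where they differ. In each label block of $J_{\mathbf Q}^\dagger J_{\mathbf Q'}$, the locks before $s$ cancel, and lock $s$ contributes the inner product of two distinct tags. Thus $\norm{J_{\mathbf Q}^\dagger J_{\mathbf Q'}}\le2^{-K}\gamma^2$ by Eq.~\eqref{eq:tags}.

Associate with $V$ the unit vector $\ket\varphi=\sum_{\mathbf z}c_{\mathbf z}\ket{\mathbf Q(\mathbf z)}$, in a space where distinct tuples are orthonormal. For any two members of $\mathcal B_t$, we have shown that
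\begin{equation}\label{eq:gram}
\norm[\big]{V^\dagger V'-\langle\varphi|\varphi'\rangle\,\Id}\le\gamma^2\,.
\end{equation}
If their depths $k_1,\dots,k_{t-1}$ differ, then $\langle\varphi|\varphi'\rangle=0$ and the second term is read as zero.

Now fix $\rho_1,\dots,\rho_N$. For each $\sigma\in\{\pm1\}^N$, let $B_\sigma\in\mathcal B_t$ maximize $\sum_j\sigma_j\Tr(B\rho_j)$, and let $V_\sigma$ and $\varphi_\sigma$ be its isometry and vector. The quantity we must bound is
\[
\frac1N\sum_j\Tr\bigl(\rho_j\EE_\sigma[\sigma_jB_\sigma]\bigr)\le\frac1N\sum_j\norm[\big]{\EE_\sigma[\sigma_jB_\sigma]}\,.
\]
Let $\mathbf V$ be the block row with blocks $2^{-N/2}V_\sigma$, and let $\mathbf S_j=\bigoplus_\sigma\sigma_jZ_{\sX_t}$. Then $\EE_\sigma[\sigma_jB_\sigma]=\mathbf V\mathbf S_j\mathbf V^\dagger$. Let $\mathbf G\succeq0$ be the block matrix with blocks $2^{-N}\langle\varphi_\sigma|\varphi_{\sigma'}\rangle\Id$. Both $\mathbf V$ and $\mathbf G$ have norm at most $1$, and Eq.~\eqref{eq:gram} gives $\norm{\mathbf V^\dagger\mathbf V-\mathbf G}\le\gamma^2$. By the polar decomposition and the square-root inequality,
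\[
\norm{\mathbf V\mathbf S_j\mathbf V^\dagger}=\norm[\big]{(\mathbf V^\dagger\mathbf V)^{1/2}\,\mathbf S_j\,(\mathbf V^\dagger\mathbf V)^{1/2}}\le\norm{\mathbf G^{1/2}\mathbf S_j\mathbf G^{1/2}}+2\gamma\,.
\]
Group the $\sigma$ according to their depths. Both $\mathbf G$ and $\mathbf S_j$ are block diagonal with respect to the groups, and within a group they are scalar matrices tensored with $\Id$ and with $Z_{\sX_t}$ respectively. Hence $\norm{\mathbf G^{1/2}\mathbf S_j\mathbf G^{1/2}}=\norm{C_j}$, where $C_j\triangleq\EE_\sigma[\sigma_j\proj{\varphi_\sigma}]$. Bessel's inequality in the Hilbert--Schmidt norm gives $\sum_j\norm{C_j}_{\mathrm{HS}}^2\le1$. So $\frac1N\sum_j\norm{C_j}\le N^{-1/2}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Let $\mathcal A$ be the set of all observables that the adversary of Section~\ref{sec:adversary} can ever ask when built from tagged locks. Lemmas~\ref{lem:adversary}, \ref{lem:core}, and~\ref{lem:tagged} give the lower bound on $n$.

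Every member of $\mathcal A$ is within $\gamma$ of $\frac12\Id+\frac14B$ for some $B\in\bigcup_t\mathcal B_t$. For each $t$, the function $\sigma\mapsto\max_{B\in\mathcal B_t}\frac1N\sum_j\sigma_j\Tr(B\rho_j)$ changes by at most $2/N$ when one sign is flipped. By the bounded differences inequality, it is sub-Gaussian with variance proxy $1/N$. Taking the maximum over the $K$ epochs therefore adds at most $\sqrt{2\ln(K)/N}$ to the bound of Lemma~\ref{lem:rademacher}. We conclude that
\[
\mathcal R_N(\mathcal A)\le\frac14\Bigl(\frac{1+\sqrt{2\ln K}}{\sqrt N}+2\gamma\Bigr)+\gamma\le\sqrt{\frac{\log(2m)}N}+2\gamma\,.\qedhere
\]
\end{proof}

\begin{thebibliography}{WLWY26}
\small
\bibitem[Aar20]{Aar20} S.~Aaronson. Shadow tomography of quantum states. \emph{SIAM J.\ Comput.}, 2020.
\bibitem[AMTW00]{AMTW00} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf. Private quantum channels. \emph{FOCS}, 2000.
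\bibitem[AR19]{AR19} S.~Aaronson and G.~Rothblum. Gentle measurement of quantum states and differential privacy. \emph{STOC}, 2019.
\bibitem[BBBV97]{BBBV97} C.~Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J.\ Comput.}, 1997.
\bibitem[BCWW01]{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf. Quantum fingerprinting. \emph{Phys.\ Rev.\ Lett.}, 2001.
\bibitem[BNS+21]{BNS21} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. \emph{SIAM J.\ Comput.}, 2021.
\bibitem[BSU17]{BSU17} M.~Bun, T.~Steinke, and J.~Ullman. Make up your mind: The price of online queries in differential privacy. \emph{SODA}, 2017.
\bibitem[BUV14]{BUV14} M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. \emph{STOC}, 2014.
\bibitem[COPW26]{COPW26} S.~Chen, R.~O'Donnell, A.~Pelecanos, and J.~Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686, 2026.
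\bibitem[DN03]{DN03} I.~Dinur and K.~Nissim. Revealing information while preserving privacy. \emph{PODS}, 2003.
\bibitem[GLL+26]{GLL26} E.~Gribelyuk, H.~Lin, X.~Lyu, M.~Majid, D.~Woodruff, H.~Yu, and S.~Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
\bibitem[GPS+26]{GPSTW26} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.
\bibitem[HU14]{HU14} M.~Hardt and J.~Ullman. Preventing false discovery in interactive data analysis is hard. \emph{FOCS}, 2014.
\bibitem[JHL26]{JHL26} F.~G.~Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.
\bibitem[LC97]{LC97} H.-K.~Lo and H.~F.~Chau. Is quantum bit commitment really possible? \emph{Phys.\ Rev.\ Lett.}, 1997.
\bibitem[Li26]{Li26} D.~Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995, 2026.
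\bibitem[LT25]{LT25} X.~Lyu and K.~Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. \emph{STOC}, 2025.
\bibitem[May97]{May97} D.~Mayers. Unconditionally secure quantum bit commitment is impossible. \emph{Phys.\ Rev.\ Lett.}, 1997.
\bibitem[SU15]{SU15} T.~Steinke and J.~Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. \emph{COLT}, 2015.
\bibitem[Tar08]{Tar08} G.~Tardos. Optimal probabilistic fingerprint codes. \emph{J.\ ACM}, 2008.
\bibitem[Wat18]{Wat18} J.~Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.
\bibitem[WLWY26]{WLWY26} L.~Wang, B.~Liu, Z.~Wang, and Z.~Yin. Finite-size limits of adaptive Pauli prediction. arXiv:2610.13652, 2026.
\end{thebibliography}

\appendix

\section{Black-box protocols against fixed sequences}\label{app:blackbox}

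A protocol that cannot notice tiny perturbations gains nothing from their absence. To make this precise, consider the unitary that implements the two-outcome measurement of $A$:
\[
O(A)\triangleq\begin{pmatrix}\sqrt{\Id-A}&-\sqrt A\\ \sqrt A&\sqrt{\Id-A}\end{pmatrix}.
\]
A \emph{black-box protocol} learns about $A^{(t)}$ only through controlled calls to $O(A^{(t)})$ and its inverse. These calls are available from round $t$ onward.

\begin{corollary}
Let $\eps,m,d$ be as in Theorem~\ref{thm:main}. Suppose a black-box protocol makes at most $q\ge2$ calls, and is $\eps$-accurate with probability at least $9/10$ for every state and every sequence of observables fixed in advance. Then it obeys the lower bound of Theorem~\ref{thm:main} with $\log q$ in place of $\log(1/\gamma)$.
\end{corollary}

\begin{proof}
Let $\gamma=(200q)^{-2}$. If $\norm{A-A'}\le\gamma$, then $\norm{O(A)-O(A')}\le2\sqrt\gamma=1/(100q)$. Compare a run against a $\gamma$-oblivious adversary with a run against its script. Purify both runs, keeping the replies in registers. Each call in the first run is controlled on the earlier replies, and is within $1/(100q)$ in operator norm of the corresponding call in the second. By the hybrid argument of~\cite{BBBV97}, the final states are within trace distance $0.01$. The correct answers are the same in both runs. So the protocol is accurate with probability at least $0.89$ against every $\gamma$-oblivious adversary, and Theorem~\ref{thm:main} applies.
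\end{proof}

\end{document}
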